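\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newcommand{\Uo}{U_{\rm ol}}
\newcommand{\Uf}{U_{\rm fb}}

\title{\LARGE \bf The control effort for stabilizing non-admissible curves: a gap and a continuum of exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least control effort with which a driftless system can track, within Euclidean distance $\rho$, every curve of bounded speed in a given ball. The vector fields are assumed to be smooth, linearly independent, and bracket generating, and there are fewer inputs than states. It is shown that the possible exponents $\beta$ in the growth law $\rho^{-\beta}$ of this effort, for systems whose degree of nonholonomy is at most $N\ge2$, form exactly the set $\{1\}\cup[2,N]$. All rational values in this set are attained by polynomial systems. The lower bounds hold even if the curve is known in advance, and the upper bounds are achieved by a possibly discontinuous sampled feedback. If the number of states exceeds the number of inputs by one, the exponent on small balls is rational and is computed explicitly. Finally, every real exponent $\beta\ge7$ occurs in the open-loop tracking of a single straight line by a polynomial system.
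\end{abstract}

\section{INTRODUCTION}
This paper is concerned with nonholonomic systems
\begin{equation}\label{Sigma}
\dot x=\sum_{i=1}^m u_if_i(x),\quad x\in\mathbb R^n,\; u\in\mathbb R^m,\; m<n,
\end{equation}
whose vector fields are of class $C^\infty$, are linearly independent at each point, and satisfy the Lie algebra rank condition. Such a system can follow any curve with any accuracy $\rho>0$, by means of oscillating open-loop inputs~\cite{Liu97} or of transverse functions~\cite{MS03}. Grushkovskaya and Zuyev~\cite{GZ19} stabilized the Euclidean $\rho$-neighborhood of an arbitrary curve of bounded speed by a sampled feedback that uses only the current point of the curve. Their theorem assumes that the degree of nonholonomy is one, i.e., that the $f_i$ and $[f_i,f_j]$ span $\mathbb R^n$. They also simulated a system of degree two and left general controllability conditions for future work. Related designs are developed in~\cite{GZ23}, and their implementation under actuator limits is studied in~\cite{ZGE26}. We ask how large the controls must be in any extension of the theorem of~\cite{GZ19}.

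The closest lower bounds known to us belong to the theory of motion planning complexity. Jean~\cite{Jean03} estimated the length of the shortest trajectory in a tube around a given path in terms of the Lie brackets along the path, allowing singular points. Exact constants for several classes of generic systems were found in~\cite{RGM04,GaZa07}. These works use tubes of the sub-Riemannian distance. A Euclidean tube is much larger, so their lower bounds do not carry over to the problem of~\cite{GZ19}. The ball--box theorem~\cite{NSW85} does give the upper bound $O(\rho^{-N})$ for systems of degree $N$. One might therefore expect the true exponent to be $N$, or at least an integer determined by the brackets.

Our main result determines all the exponents that occur: for degree at most $N\ge2$, they form the set $\{1\}\cup[2,N]$. The expectation is thus correct in degrees one and two, which are those appearing in~\cite{GZ19}, and it fails from degree three on. With six states and four inputs, the effort can have the order of any function whose logarithmic slope lies between $N-1$ and $N$, for $N\ge3$. Two further results delimit this phenomenon. If $n=m+1$, the local exponent is a rational number given by an explicit formula. For the open-loop tracking of a single line, irrational exponents occur even with polynomial vector fields.

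The remainder of this section fixes the notation and states the problem. The results are formulated in Section~2, illustrated in Section~3, and proved in the Appendix.

\subsection{Notations and definitions}
We write $\|\cdot\|$ for the Euclidean norm, $B_\delta(S)$ for the open $\delta$-neighborhood of a point or a set $S$, and $L_f\varphi$ for the derivative of $\varphi$ along $f$. The \emph{length} of a trajectory of~\eqref{Sigma} is $\int\|u(t)\|dt$. Trajectories can be reversed and reparametrized without changing the length.

A \emph{bracket of length} $|g|=k$ is a field $g=[f_{i_1},[f_{i_2},\dots,f_{i_k}]\dots]$. As in~\cite{GZ19}, the degree of nonholonomy counts bracket operations: $N(x)$ is the least $N$ such that the brackets of length at most $N+1$ span $\mathbb R^n$ at $x$.

All estimates are stated for sufficiently small $\rho>0$. The positive constants $c,C$ do not depend on $\rho$ or on points ranging over the region considered. The notation $F\asymp G$ means $cG\le F\le CG$.

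\subsection{Stability of a family of sets}
We use the notions of~\cite{GZ19}, which adapt the sampled solutions of~\cite{CLSS97}. Let $\varepsilon>0$ and $t_j=\varepsilon j$. Given a curve $\gamma:[0,\infty)\to\mathbb R^n$ and a feedback $h(t,x,\gamma)$, a \emph{$\pi_\varepsilon$-solution} is a trajectory of~\eqref{Sigma} on $[0,\infty)$ with
$$
u(t)=h(t,x(t_j),\gamma(t_j)),\quad t\in[t_j,t_{j+1}).
$$
The function $h$ is measurable in $t$. No regularity in $(x,\gamma)$ is required.

\begin{definition}
The family $\{B_\rho(\gamma(t))\}_{t\ge0}$ is exponentially stable if there are $\hat\delta,\lambda>0$ such that ${\rm dist}(x(t),B_\rho(\gamma(t)))=O(e^{-\lambda t})$ for the $\pi_\varepsilon$-solution issuing from each point of $B_{\rho+\hat\delta}(\gamma(0))$.
\end{definition}

\subsection{Problem statement}
Let $K$ be a closed ball of positive radius in a neighborhood of which the assumptions on~\eqref{Sigma} hold. Let $\mathcal G$ be the set of $C^1$-curves $\gamma:[0,\infty)\to K$ with $\|\dot\gamma\|\le1$. A speed bound $\nu$ in place of $1$ would multiply all the efforts below by $\nu$.

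\begin{definition}
The effort of tracking a curve $\gamma$ is
$$
U(\gamma,\rho)=\inf\ \limsup_{T\to\infty}\frac1T\int_0^T\|u(t)\|dt,
$$
where the infimum is taken over all trajectories, with any initial state, such that $\limsup_{t\to\infty}\|x(t)-\gamma(t)\|\le\rho$. The open-loop effort is $\Uo(\rho)=\sup_{\gamma\in\mathcal G}U(\gamma,\rho)$. The feedback effort $\Uf(\rho)$ is the infimum of $\sup\|h\|$ over all pairs $(h,\varepsilon)$ that make $\{B_\rho(\gamma(t))\}_{t\ge0}$ exponentially stable for every $\gamma\in\mathcal G$.
\end{definition}

Clearly, $\Uo\le\Uf$. We say that the system has \emph{tracking exponent} $\beta$ on $K$ if both efforts equal $\rho^{-\beta+o(1)}$ as $\rho\to0$.

\begin{problem}
Given $N$, find all tracking exponents of systems~\eqref{Sigma} such that $N(x)\le N$ on $K$.
\end{problem}

\section{MAIN RESULTS}
\subsection{Control design}
The bounds on $\Uf$ will follow from a steering property with a suitable function $W$:
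\begin{itemize}
\item[(S)] There are $r,M>0$ such that, for all small $\rho$, any two points $x,x'\in D=B_r(K)$ with $\|x-x'\|\le\rho$ are joined by a trajectory in $B_{M\rho}(x)$ of length at most $\rho W(\rho)$.
\end{itemize}
Assume (S) and put $\varepsilon=\rho/2$. For $x\in D$ and $\gamma\in K$, let $x'$ be the point of the segment $[x,\gamma]$ at distance $\min\{\rho,\|x-\gamma\|\}$ from $x$. Take the control given by (S), reparametrize it to have constant norm on $[0,\varepsilon)$, and let $h(\cdot,x,\gamma)$ be its $\varepsilon$-periodic extension. For all other $(x,\gamma)$, put $h=0$.

\begin{lemma}\label{feedback}
If {\rm(S)} holds and $\rho$ is small, this feedback makes the family $\{B_{(M+1)\rho}(\gamma(t))\}_{t\ge0}$ exponentially stable for every $\gamma\in\mathcal G$, with $\hat\delta=r/2$. Hence $\Uf((M+1)\rho)\le2W(\rho)$.
\end{lemma}

Every function $W$ used below satisfies $W(\rho/(M+1))\le CW(\rho)$, so that (S) gives $\Uf(\rho)\le CW(\rho)$.

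\subsection{Analysis of the control effort}
We begin with bounds that hold for all systems.

\begin{theorem}\label{gap}
Let $N=\max_{x\in K}N(x)$. If $N=1$, then $\Uo(\rho)\asymp\Uf(\rho)\asymp\rho^{-1}$. If $N\ge2$, then
$$
c\rho^{-2}\le\Uo(\rho)\le\Uf(\rho)\le C\rho^{-N}.
$$
\end{theorem}

The upper bound is a standard consequence of~\cite{NSW85}. The lower bound shows that a single point of degree greater than one costs a full power of $\rho$. Our main theorem implies that there are no other restrictions on the exponent. It concerns the systems
\begin{equation}\label{six}
\begin{aligned}
\dot x_i&=u_i,\qquad i=1,2,3,4,\\
\dot x_5&=x_1^{N-2}a(x_4)\,u_2+x_1^{N-1}u_4,\\
\dot x_6&=x_1^{N-2}x_5\,u_2+x_1^{N-2}\big(b(x_4)^2+x_1^2\big)u_3.
\end{aligned}
\end{equation}
Their vector fields are linearly independent. Moreover, $N(x)\le N$ everywhere, since ${\rm ad}_{f_1}^{N-1}f_4=(N-1)!\,\partial_{x_5}$ and ${\rm ad}_{f_1}^{N}f_3=N!\,\partial_{x_6}$.

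\begin{theorem}\label{main}
Let $N\ge3$, and let $A:(0,1]\to(0,\infty)$ be such that $\rho^NA(\rho)$ is nondecreasing and $\rho^{N-1}A(\rho)$ is nonincreasing. Then there are $a,b\in C^\infty(\mathbb R)$ such that system~\eqref{six} satisfies
$$
\Uo(\rho)\asymp\Uf(\rho)\asymp A(\rho)
$$
on every ball $K$ centered at the origin. If $A(\rho)=\rho^{-\beta}$ with a rational $\beta\in[N-1,N]$, then $a$ and $b$ can be taken to be polynomials.
\end{theorem}

\begin{corollary}\label{spectrum}
For each $N\ge2$, the set of tracking exponents of systems~\eqref{Sigma}, of all dimensions, with $N(x)\le N$ on $K$ is
$$
\{1\}\cup[2,N].
$$
Each rational number in this set is the exponent of such a system with polynomial vector fields.
\end{corollary}

Indeed, Theorem~\ref{gap} excludes all other values. It also gives the exponents $k=1,2$ for $f_1=\partial_{x_1}$, $f_2=\partial_{x_2}+x_1^k\partial_{x_3}$ on a ball centered at the origin. The remaining values come from Theorem~\ref{main}, applied with $3,\dots,N$ in place of $N$.

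\begin{remark}
The exponent need not exist. To see this, let $\ln A(e^{-v})$ be piecewise linear in $v$, with slopes $N-1$ and $N$ alternating on the intervals $[k!,(k+1)!]$. When the exponent does exist, it is not determined by the Taylor series of the $f_i$ at the center of $K$, however small $K$ is. Indeed, for every $\beta\in[N-1,N)$ the proof provides functions $a,b$ that vanish to infinite order at $0$.
\end{remark}

System~\eqref{six} has $n-m=2$. The local picture is different for $n-m=1$. In this case, fix a point $x^*$, put $N=N(x^*)$, and let $v$ be a unit vector orthogonal to $f_1(x^*),\dots,f_m(x^*)$. Define
$$
\Delta_j(x)=\sum_{|g|\le j+1}\big|\det\big(f_1(x),\dots,f_m(x),g(x)\big)\big|,\quad j=1,\dots,N.
$$
For $j<N$, let $\mu_j\in\{1,2,\dots,\infty\}$ be the order of vanishing of $z\mapsto\Delta_j(x^*+zv)$ at $z=0$. Put
$$
\kappa=\max\Big\{1,\ \frac{N-1}{\mu_1},\ \frac{N-2}{\mu_2},\ \dots,\ \frac{1}{\mu_{N-1}}\Big\}.
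$$
Set $\iota=1$ if $\kappa>1$ and $\mu_j=1$ for every $j$ with $(N-j)/\mu_j=\kappa$. Otherwise set $\iota=0$.

\begin{theorem}\label{corank}
Let $n=m+1$. On every sufficiently small ball $K$ centered at $x^*$,
$$
\Uo(\rho)\asymp\Uf(\rho)\asymp\rho^{-(N+1-\kappa)}\big(\ln(1/\rho)\big)^\iota.
$$
In particular, for each $N$ this local exponent takes only finitely many values, all of them rational.
\end{theorem}

The irrational exponents in Theorem~\ref{main} are produced by non-analytic coefficients. For an individual curve, such coefficients are not needed. As in~\cite{GZ19}, we now allow the curve to be unbounded.

\begin{theorem}\label{line}
For every real $\beta\ge7$, there are a system~\eqref{Sigma} on $\mathbb R^{11}$, with seven polynomial vector fields and bounded degree of nonholonomy, and a straight line $\gamma$ traversed at unit speed, such that $U(\gamma,\rho)\asymp\rho^{-\beta}$. The upper bound is attained by a periodic open-loop control with $\|u(t)\|\le C\rho^{-\beta}$.
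\end{theorem}

\section{EXAMPLES}
\subsection{Unicycle, underwater vehicle, and car}
The unicycle and the underwater vehicle considered in~\cite{GZ19} have degree one, and the rear-wheel driving car has degree two. By Theorem~\ref{gap}, on any closed ball in their domains the efforts are of order $\rho^{-1}$, $\rho^{-1}$, and $\rho^{-2}$, respectively. Thus no controller for the car can match the order achievable for the other two vehicles.

\subsection{Systems with three states}
Consider
$$
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=(x_1x_3^2+x_1^4)u_2
$$
near $x^*=0$. Here $[f_1,f_2]=(x_3^2+4x_1^3)\partial_{x_3}$, all brackets of lengths $3$ and $4$ vanish for $x_1=0$, and ${\rm ad}_{f_1}^4f_2=24\,\partial_{x_3}$. Hence $N=4$, $\mu_1=\mu_2=\mu_3=2$, and $\kappa=3/2$. By Theorem~\ref{corank}, the effort is of order $\rho^{-7/2}$.

If the last equation is replaced by $\dot x_3=(x_1x_3+x_1^N)u_2$ with $N\ge3$, the degree at the origin is $N$ and all the $\mu_j$ equal $1$. The effort is then of order $\rho^{-2}\ln(1/\rho)$, however large $N$ is.

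\subsection{A system of degree three with exponent $5/2$}
Take $N=3$, $a(x_4)=x_4^2$, and $b(x_4)=x_4^3$ in~\eqref{six}. We describe informally what the proof of Theorem~\ref{main} shows in this case. Suppose that $x_1$ and $x_5$ must stay of order $\rho$, and that $\|u\|\le1$. There are two ways to move $x_6$. The input $u_3$ gives a mean speed of order $\rho(x_4^6+\rho^2)$. The input $u_2$ also displaces $x_5$, which has to be brought back by the weaker input $u_4$, and this gives a mean speed of order $\rho^3/(x_4^2+\rho)$. The first way is good for large $|x_4|$ and the second for small $|x_4|$. The hardest curves lie at $|x_4|\asymp\rho^{1/4}$, where both speeds are of order $\rho^{5/2}$.

\section{CONCLUSIONS AND FUTURE WORK}
For smooth systems with independent vector fields, an effort of order $\rho^{-1}$ suffices exactly in degree one, the case treated in~\cite{GZ19}. In all other cases the exponent is at least $2$, and a bound $N$ on the degree restricts it only to the interval $[2,N]$. Our feedback laws are not claimed to be continuous, and we do not know whether continuous ones achieve the same orders. We also leave open whether the worst-case exponent of an analytic system always exists and is rational. Theorem~\ref{line} does not decide this question, since it concerns one curve.

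\appendix
\section{Proofs of the main results}
\subsection{Auxiliary results}
We use two known results. Let $d(x,x')$ be the infimum of the lengths of trajectories from $x$ to $x'$, and let $\mathcal B(x,\rho)=\{x':d(x,x')<\rho\}$.

\begin{lemma}[\cite{NSW85}]\label{nsw}
Suppose that $N(x)\le N$ on an open set. Then, uniformly for $x$ in a compact subset, for $x'$ close to $x$, and for small $\rho$,
$$
d(x,x')\le C\|x-x'\|^{1/(N+1)},
$$
$$
{\rm vol}\,\mathcal B(x,\rho)\asymp\sum|\det(g_1(x),\dots,g_n(x))|\,\rho^{|g_1|+\dots+|g_n|},
$$
where the sum is over all $n$-tuples of brackets of length at most $N+1$.
\end{lemma}

\begin{lemma}[see \cite{CCW99}]\label{sublevel}
If $\mu\ge1$ and a smooth function $F$ satisfies $|F^{(\mu)}|\ge1$ on an interval, then the subset of this interval where $|F|\le\eta$ has measure at most $C_\mu\eta^{1/\mu}$.
\end{lemma}

The next lemma reduces the lower bounds to one passage along a segment. Its second part is the usual calibration argument.

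\begin{lemma}\label{lower}
Let $y^0\ne y^1$ be points of $K$, and let $\mathcal T=B_{2\rho}([y^0,y^1])$. Suppose that every trajectory in $\mathcal T$ from $B_{2\rho}(y^0)$ to $B_{2\rho}(y^1)$ has length at least $\ell$. Then
$$
\Uo(\rho)\ge\frac{\ell}{\pi\|y^1-y^0\|}.
$$
One can take $\ell=\rho/(\sqrt m\,\delta)$ if some smooth function $\varphi$ changes by at least $\rho$ along every such trajectory and $|L_{f_i}\varphi|\le\delta$ in $\mathcal T$ for all $i$.
\end{lemma}

\noindent\emph{Proof.} The curve
$$
\gamma(t)=\frac{y^0+y^1}{2}-\frac{y^1-y^0}{2}\cos\frac{2t}{\|y^1-y^0\|}
$$
belongs to $\mathcal G$ and has period $\pi\|y^1-y^0\|$. A trajectory with $\limsup\|x(t)-\gamma(t)\|\le\rho$ makes a passage of the stated kind in every sufficiently late period. The last assertion follows from $|\frac{d}{dt}\varphi(x(t))|\le\sqrt m\,\delta\|u(t)\|$. \hfill$\square$

\medskip
For the upper bounds in Theorems~\ref{main} and~\ref{line}, we repeat the classical commutator maneuver.

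\begin{lemma}\label{stroke}
Consider the system
$$
\dot\xi=u_1,\quad\dot\eta=u_2,\quad\dot\zeta=u_2P(\xi)g(\zeta),\qquad\xi,\eta\in\mathbb R,\ \zeta\in\mathbb R^k,
$$
where $g$ is smooth and $P\not\equiv0$ is an even or odd polynomial with nonnegative coefficients and $P(0)=0$. Let $\zeta(t)$, for $t$ between $0$ and $\tau$, be an integral curve of $g$, and fix $\xi,\eta$. Suppose that the velocity of the system is at most $M_0\|u\|$ in the unit neighborhood of the arc $\{(\xi,\eta,\zeta(t))\}$, and that $4M_0\rho<1$. Then the endpoints of this arc are joined by a trajectory that stays within $4M_0\rho$ of the arc and has length at most
$$
4\rho+\frac{4|\tau|}{P(\rho)}.
$$
\end{lemma}

\noindent\emph{Proof.} Put $\xi'=\xi+\rho$ if $\xi\ge0$, and $\xi'=\xi-\rho$ otherwise. Since $(|\xi|+\rho)^j-|\xi|^j\ge\rho^j$ for $j\ge1$, we have $|P(\xi')-P(\xi)|\ge P(\rho)$. For $|l|\le\rho$, move the first two coordinates around the rectangle
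$$
(\xi,\eta)\to(\xi',\eta)\to(\xi',\eta+l)\to(\xi,\eta+l)\to(\xi,\eta).
$$
This maneuver has length at most $4\rho$. It acts on $\zeta$ exactly as the flow of $g$ for the time $(P(\xi')-P(\xi))l$. Hence $\lceil|\tau|/(\rho P(\rho))\rceil$ equal maneuvers with a suitable $l$ suffice, and each of them starts on the arc. \hfill$\square$

\medskip
In all applications of Lemma~\ref{stroke}, the constant $M_0$ is independent of $\rho$.

\subsection{Proof of Lemma~\ref{feedback}}
By construction, $\|h\|\le\rho W(\rho)/\varepsilon=2W(\rho)$. Let $e_j=\|x(t_j)-\gamma(t_j)\|$. If $e_j<r$, then $x(t_j)\in D$. The curve moves by at most $\rho/2$ during one sampling interval, so
$$
e_{j+1}\le\max\{e_j-\rho,0\}+\rho/2.
$$
Therefore $e_0<r$ implies $e_j\le\max\{e_0-t_j,\rho/2\}<r$ for all $j$. For $t\in[t_j,t_{j+1})$,
$$
\|x(t)-\gamma(t)\|<e_j+M\rho+\rho/2.
$$
Thus the error is bounded, and it is less than $(M+1)\rho$ for all $t\ge r+\varepsilon$. If $(M+1)\rho<r/2$, this gives Definition~1 with $\hat\delta=r/2$ and any $\lambda>0$. \hfill$\square$

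\subsection{Proof of Theorem~\ref{gap}}
\emph{Upper bound.} Choose $r$ such that $N(x)\le N$ in a neighborhood of the closure of $D$. Given $x,x'\in D$ with $\|x-x'\|\le\rho$, divide $[x,x']$ into $\lceil\rho^{-N}\rceil$ equal parts. By Lemma~\ref{nsw}, the endpoints of each part are joined by a trajectory of length at most $C\rho$. Such a trajectory stays within $C\rho$ of $x$. Hence (S) holds with $W(\rho)=C\rho^{-N}$, and Lemma~\ref{feedback} applies.

\emph{Lower bound.} Take $x^*\in K$ with $N(x^*)=N$, and translate it to the origin. If $N=1$, choose a unit vector $\omega$ orthogonal to all $f_i(0)$ and put $\varphi(x)=\omega^\top x$. Then $L_{f_i}\varphi=O(\|x\|)$.

If $N\ge2$, choose $\omega$ orthogonal also to all $[f_i,f_j](0)$. The vectors $w_i=-Df_i(0)^\top\omega$ then satisfy $w_i^\top f_j(0)=w_j^\top f_i(0)$. Complete the independent vectors $f_i(0)$ to a basis. In this basis, the equations $Sf_i(0)=w_i$ prescribe the first $m$ columns of a bilinear form, and its upper left $m\times m$ block is symmetric. Hence these equations have a symmetric solution $S$. Put
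$$
\varphi(x)=\omega^\top x+\tfrac12x^\top Sx.
$$
The function $L_{f_i}\varphi$ vanishes at $0$, and its gradient there is $Df_i(0)^\top\omega+Sf_i(0)=0$. Thus $L_{f_i}\varphi=O(\|x\|^2)$.

In both cases, since $K$ is convex and has interior points, there is a vector $v$ with $|\omega^\top v|=6$ and $\rho v\in K$ for small $\rho$. Apply Lemma~\ref{lower} with $y^0=0$ and $y^1=\rho v$. The change of $\varphi$ is at least $6\rho-4\rho-O(\rho^2)\ge\rho$. We can take $\delta=C\rho$ in the first case and $\delta=C\rho^2$ in the second. This gives $\Uo\ge c\rho^{-1}$ and $\Uo\ge c\rho^{-2}$, respectively. \hfill$\square$

\subsection{Proof of Theorem~\ref{main}}
We may assume that $A(1)=1$. Put $\sigma(\rho)=\rho^NA(\rho)$. Then $\sigma$ is nondecreasing and $\sigma(\rho)/\rho$ is nonincreasing. Consequently, $\sigma$ is continuous, $\rho\le\sigma(\rho)\le1$, and $\rho^2/\sigma(\rho)$ is increasing.

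\emph{Step 1: choice of $a$ and $b$.} We construct smooth functions $a\ge0$ and $b$, and numbers $\theta_\rho$ tending to $0$ with $\rho$, such that for all small $\rho$
\begin{gather}
a(\theta)\le2\sigma(\rho)\quad\text{or}\quad b(\theta)^2\ge\rho^2/\sigma(\rho),\qquad\text{for each }\theta\in\mathbb R,\label{P1}\\
a(\theta_\rho)\ge\sigma(\rho)/2\quad\text{and}\quad b(\theta_\rho)^2\le\rho^2/\sigma(\rho).\label{P2}
\end{gather}
If $\sigma(0+)>0$, take $a\equiv\sigma(0+)$, $b\equiv0$, and $\theta_\rho=0$. If $\sigma(\rho)=\rho^{k/l}$ with integers $0<k\le l$, take
$$
a(\theta)=\theta^{2k},\quad b(\theta)=\theta^{2l-k},\quad\theta_\rho=\rho^{1/(2l)}.
$$
The two alternatives in~\eqref{P1} then hold for $|\theta|\le\theta_\rho$ and for $|\theta|\ge\theta_\rho$, respectively. These choices cover all rational exponents.

For a general $\sigma$ with $\sigma(0+)=0$, choose $s_j$ such that $\sigma(s_j)=2^{-j}$, $j\ge1$. The sequence $s_j$ decreases, and $s_j\le2^{-j}$. Prescribe
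$$
a(1/j)=2^{-j},\qquad b(1/j)=s_j/\sqrt{\sigma(s_j)}\le2^{-j/2}.
$$
On each interval $[1/(j+1),1/j]$, interpolate by affine rescalings of one smooth nondecreasing step function that is constant near the endpoints. Let $a,b$ be constant for $\theta\ge1$ and zero for $\theta\le0$. Both functions are nonnegative and nondecreasing. Their $k$-th derivatives on the $j$-th interval are $O(j^{2k}2^{-j/2})$, so they are smooth and vanish to infinite order at $0$.

Let $s_{j+1}<\rho\le s_j$, so that $2^{-j-1}\le\sigma(\rho)\le2^{-j}$. For $\theta\le1/j$ we have $a(\theta)\le2^{-j}\le2\sigma(\rho)$. For $\theta\ge1/j$ we have $b(\theta)^2\ge s_j^2/\sigma(s_j)\ge\rho^2/\sigma(\rho)$. This proves~\eqref{P1}, and~\eqref{P2} holds with $\theta_\rho=1/(j+1)$.

From now on, we write $\sigma=\sigma(\rho)$.

\emph{Step 2: lower bound.} Let $a_*=a(\theta_\rho)\ge\sigma/2\ge\rho/2$, and put
$$
y^0=(0,0,0,\theta_\rho,0,0)^\top,\quad y^1=(0,0,0,\theta_\rho,0,9\rho)^\top,\quad\varphi(x)=x_6-\frac{x_5^2}{2a_*}.
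$$
Both points lie in $K$ for small $\rho$. In the set $\mathcal T$ of Lemma~\ref{lower}, the quantities $|x_1|$, $|x_4-\theta_\rho|$, and $|x_5|$ are less than $2\rho$. Hence $0\le x_5^2/(2a_*)\le4\rho$ there, and $\varphi$ changes by at least $9\rho-4\rho-4\rho=\rho$ along every passage. Furthermore,
$$
\begin{aligned}
L_{f_1}\varphi&=0,&\quad L_{f_2}\varphi&=x_1^{N-2}x_5\,\frac{a_*-a(x_4)}{a_*},\\
L_{f_3}\varphi&=x_1^{N-2}\big(b(x_4)^2+x_1^2\big),&\quad L_{f_4}\varphi&=-\frac{x_1^{N-1}x_5}{a_*}.
\end{aligned}
$$
Since $a$ and $b$ are locally Lipschitz, \eqref{P2} and $\sigma\le1$ give
$$
|a_*-a(x_4)|\le C\rho,\qquad b(x_4)^2+x_1^2\le2b(\theta_\rho)^2+C\rho^2\le C\rho^2/\sigma
$$
in $\mathcal T$. Thus $|L_{f_i}\varphi|\le C\rho^N/\sigma$ for all $i$, and Lemma~\ref{lower} yields $\Uo(\rho)\ge c\sigma\rho^{-N}=cA(\rho)$.

\emph{Step 3: upper bound.} We verify (S) with $r=1$ and $W=CA$. The allowed length is therefore $C\sigma\rho^{1-N}$, which is at least $C\rho^{2-N}$.

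Let $x,x'\in D$ and $\|x-x'\|\le\rho$. A constant control brings the first four coordinates to their target values along a trajectory of length at most $\rho$. After that, $x_5$ and $x_6$ are within $C\rho$ of their targets. Write $a=a(x_4')$ and $b=b(x_4')$. Lemma~\ref{stroke}, applied to the pairs of inputs $(u_1,u_4)$, $(u_1,u_3)$, and $(u_1,u_2)$, provides three moves, each of which restores the first four coordinates:
\begin{itemize}
\item[(M1)] $x_5\mapsto x_5+\tau$, of length at most $4\rho+4|\tau|\rho^{1-N}$;
\item[(M2)] $x_6\mapsto x_6+\tau$, of length at most $4\rho+4|\tau|\rho^{2-N}/(b^2+\rho^2)$;
\item[(M3)] $(x_5,x_6)\mapsto(x_5+a\tau,\ x_6+x_5\tau+a\tau^2/2)$, of length at most $4\rho+4|\tau|\rho^{2-N}$.
\end{itemize}
By (M1), any shift of $x_5$ of size $O(\rho)$ has length $O(\rho^{2-N})$. It remains to shift $x_6$ by a given amount of size $O(\rho)$. According to~\eqref{P1}, there are two cases.

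Case 1) If $b^2\ge\rho^2/\sigma$, then (M2) does this with length at most $C\sigma\rho^{1-N}$.

Case 2) Let $a\le2\sigma$. First shift $x_5$ by at most $2\rho$ so that $|x_5|\ge2\rho$. Put $\tau_0=\rho/(2\sigma)\le1/2$. For $|\tau|\le\tau_0$ we have $|a\tau|\le\rho$, so the function $x_5\tau+a\tau^2/2$ is monotone in $\tau$, with derivative of modulus at least $\rho$. It therefore takes every value in $[-\rho\tau_0,\rho\tau_0]$.

Consider the cycle consisting of (M3), with $|\tau|\le\tau_0$, followed by the move (M1) that restores $x_5$. It has length at most $C\rho^{2-N}$ and can shift $x_6$ by any amount of modulus at most $\rho\tau_0$. At most $C/\tau_0=2C\sigma/\rho$ cycles are needed, and their total length is at most $C\sigma\rho^{1-N}$.

In both cases we finish by shifting $x_5$ to its target. Along the integral arcs used in these moves, $x_6$ approaches its target monotonically and $x_5$ stays within $C\rho$ of its initial value. By Lemma~\ref{stroke}, the whole trajectory lies in $B_{C\rho}(x)$. This proves (S), and Lemma~\ref{feedback} gives $\Uf(\rho)\le CA(\rho)$. \hfill$\square$

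\subsection{Proof of Theorem~\ref{corank}}
Put $A(\rho)=\rho^{\kappa-N-1}(\ln(1/\rho))^\iota$ and
$$
\Lambda(x,\rho)=\sum_{j=1}^N\rho^{j+1}\Delta_j(x).
$$
We compare the efforts with integrals of $1/\Lambda$ along segments. Integrals of this type appear in Jean's estimates for sub-Riemannian tubes~\cite{Jean03}. They apply here because, for $n=m+1$, every point of a Euclidean $\rho$-tube around a transverse line is at $d$-distance $O(\rho)$ from that line.

\emph{Step 1: vertical sections of balls.} After a rigid motion, we have $x=(w,z)\in\mathbb R^m\times\mathbb R$, $x^*=0$, and $v=\partial_z$. In a small neighborhood of $0$, which we assume to contain the closure of $D$, a smooth invertible linear change of the inputs gives
$$
f_i=\partial_{w_i}+F_i(w,z)\partial_z,\qquad F_i(0)=0.
$$
This changes lengths by bounded factors. It also changes the $\Delta_j$ by bounded factors, since it preserves the module generated by the brackets of length at most $j+1$. The length of a trajectory is now the length of its projection to the $w$-space, and all brackets of length at least $2$ are multiples of $\partial_z$. Lemma~\ref{nsw} therefore gives
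\begin{equation}\label{vol}
{\rm vol}\,\mathcal B(x,\rho)\asymp\rho^m\Lambda(x,\rho).
\end{equation}
For each fixed $L\ge1$ we have $\Lambda(x,L\rho)\asymp\Lambda(x,\rho)$. By~\eqref{vol} and the triangle inequality, it follows that $\Lambda(x',\rho)\asymp\Lambda(x,\rho)$ whenever $d(x,x')<L\rho$.

Let $J(x,\rho)$ be the intersection of $\mathcal B(x,\rho)$ with the vertical line through $x$. It is an open interval. Indeed, its points are the endpoints of lifts of $w$-loops of length less than $\rho$, and such a loop can be shrunk homothetically to its base point.

Lifting a short $w$-segment defines a map between two vertical lines that distorts distances by a factor of at most $2$. These maps send each vertical section of $\mathcal B(x,\rho/2)$ into $J(x,\rho)$. For segments of length less than $\rho$, they send $J(x,\rho)$ into $\mathcal B(x,2\rho)$. By Fubini's theorem and~\eqref{vol}, the length of $J(x,\rho)$ is comparable to $\Lambda(x,\rho)$. Thus, for each fixed $L\ge1$,
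\begin{equation}\label{one}
\int_{J(x,L\rho)}\frac{dz}{\Lambda(\cdot,\rho)}\asymp1.
\end{equation}

\emph{Step 2: upper bound.} Let $x,x'\in D$ and $\|x-x'\|\le\rho$. Lifting a $w$-segment of length at most $\rho$, we reach a point $x''$ on the vertical line through $x'$, with $\|x''-x'\|\le C\rho$. Choose a maximal set $x^1,\dots,x^k$ in $[x'',x']$ with mutual $d$-distances at least $2\rho$. The intervals $J(x^i,\rho)$ are disjoint and lie in a vertical segment $I$ of length $C\rho$. By~\eqref{one}, $k\le C\int_Idz/\Lambda$.

The open intervals $J(x^i,2\rho)$ cover $[x'',x']$. Passing through a chain of them, we join $x''$ to $x'$ by a trajectory of length at most $4\rho k$ in $B_{C\rho}(x)$. Hence (S) holds with $W=CA$, provided that
\begin{equation}\label{int}
\int_I\frac{dz}{\Lambda(\cdot,\rho)}\le CA(\rho)
\end{equation}
uniformly for all such segments near $0$.

Since $\Delta_N(0)>0$, we have $\Lambda\ge c\rho^{N+1}$. This proves~\eqref{int} if $\kappa=1$. If $\kappa>1$, choose $j$ with $(N-j)/\mu_j=\kappa$ and with $\mu=\mu_j$ as large as possible. Then $\mu=1$ if and only if $\iota=1$. One of the determinants $F$ in the sum $\Delta_j$ satisfies $|\partial_z^\mu F|\ge c$ near $0$, and
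$$
\Lambda\ge c\rho^{j+1}(\eta+|F|),\qquad\eta=\rho^{N-j}.
$$
A dyadic decomposition according to the size of $|F|$, together with Lemma~\ref{sublevel}, gives
$$
\int_I\frac{dz}{\eta+|F|}\le C\sum_{i\ge0:\ 2^i\eta\le C}(2^i\eta)^{1/\mu-1}\le C\eta^{1/\mu-1}\big(\ln(1/\rho)\big)^\iota.
$$
As $\rho^{-j-1}\eta^{1/\mu-1}=\rho^{\kappa-N-1}$, we obtain~\eqref{int}. Lemma~\ref{feedback} now gives $\Uf\le CA$.

\emph{Step 3: lower bound.} Take $y^0=-4\rho v$ and $y^1=4\rho v$ in Lemma~\ref{lower}, and consider a passage of length $\ell$. It runs from $z<-2\rho$ to $z>2\rho$ with $\|w\|<2\rho$. Cut it into $k\le\ell/\rho+1$ pieces of length at most $\rho$. Move their endpoints to the axis $w=0$ along lifted segments. Since $F_i(0)=0$, this changes $z$ by $O(\rho^2)$. Consecutive points on the axis are at $d$-distance less than $5\rho$. The part $|z|\le\rho$ of the axis is therefore covered by $k$ intervals $J(\cdot,5\rho)$, and~\eqref{one} gives
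\begin{equation}\label{count}
\int_{-\rho}^{\rho}\frac{dz}{\Lambda(zv,\rho)}\le C\Big(\frac\ell\rho+1\Big).
\end{equation}
With every infinite $\mu_j$ replaced by $N$, we have
$$
\Lambda(zv,\rho)\le C\rho^{N+1}\Big(1+\sum_{j<N}\rho^{j-N}|z|^{\mu_j}\Big).
$$
For $|z|\le\rho^\kappa$, each term of the sum is at most $1$. So the integral in~\eqref{count} is at least $c\rho^{\kappa-N-1}$.

If $\iota=1$, the maximizing index contributes the term $\rho^{-\kappa}|z|$. All other terms remain bounded for $|z|\le\rho^{\kappa'}$, with some $\kappa'\in(1,\kappa)$. The integral is then at least
$$
c\rho^{-N-1}\int_0^{\rho^{\kappa'}}\frac{dz}{1+\rho^{-\kappa}z}\ge c\rho^{\kappa-N-1}\ln(1/\rho).
$$
In both cases the integral is at least $cA(\rho)$, which tends to infinity because $\kappa\le N$. Hence $\ell\ge c\rho A(\rho)$, and Lemma~\ref{lower} gives $\Uo\ge cA$. \hfill$\square$

\subsection{Proof of Theorem~\ref{line}}
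Write $\beta=p+8-2\alpha$ with an integer $p\ge1$ and $\alpha\in(1/2,1]$. On $\mathbb R^4$ with coordinates $(w,y,z,s)$, put $Q=w^2+s^4$ and
$$
g_1=s\big(Q\,\partial_w-2\alpha wy\,\partial_y+Qy\,\partial_z\big),\qquad g_2=s^6\partial_y.
$$
Let $g_3,\dots,g_6$ be the four coordinate fields. Add the coordinates $\xi,\eta_1,\dots,\eta_6$, and define
$$
f_i=\partial_{\eta_i}+\xi^pg_i\ \ (i=1,2),\quad f_i=\partial_{\eta_i}+\xi^{p+23}g_i\ \ (i=3,\dots,6),\quad f_7=\partial_\xi.
$$
These fields are polynomial and linearly independent, they do not depend on $z$, and $N(x)\le p+23$ everywhere. Let $\gamma(t)$ be the point with $z=t$ and all other coordinates zero. For $s\ne0$, define
$$
H(w,s)=Q^\alpha\int_0^w(\tau^2+s^4)^{-\alpha}d\tau.
$$
Then $QH_w=Q+2\alpha wH$. Since $\alpha>1/2$, the substitution $\tau=s^2\tau'$ gives
\begin{equation}\label{H}
|H|\le C\rho^{2\alpha}|s|^{2-4\alpha}\quad\text{for }|w|,|s|\le2\rho,\qquad H(\rho,\rho)\asymp\rho^{2-2\alpha}.
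\end{equation}

\emph{Upper bound.} Start with $s=\rho$, $w=-\rho$, and all other coordinates zero. Consider the following cycle of four integral arcs.
\begin{enumerate}
\item Follow $g_2$ for the time $\rho^{-3}$, which gives $y=\rho^3$.
\item Follow $g_1$ until $w=\rho$. This takes the time $\int_{-\rho}^\rho dw/(sQ)\le\pi\rho^{-3}$. The quantity $yQ^\alpha$ is conserved, so $0<y\le2\rho$ along the arc and $y=\rho^3$ at its end. Since $dz/dw=y$, the coordinate $z$ increases by $\Theta=2\rho^3H(\rho,\rho)\asymp\rho^{5-2\alpha}$.
\item Follow $-g_2$ until $y=0$.
\item Follow $-g_1$ until $w=-\rho$. Here $y=0$, so $z$ does not change.
\end{enumerate}
By Lemma~\ref{stroke}, the cycle is realized by a trajectory of length at most $C\rho^{-p-3}$ that stays within $C\rho$ of its starting point. Its only net effect is to add $\Theta$ to $z$. Traverse it in the time $\Theta$, with a control of constant norm, and repeat periodically. The tracking error is at most $C\rho$, and $\|u\|\le C\rho^{-p-3}/\Theta\le C\rho^{-\beta}$. Rescaling $\rho$ by a constant gives the upper bound.

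\emph{Lower bound.} Along a trajectory with $\limsup\|x(t)-\gamma(t)\|\le\rho$, all coordinates except $z$ are eventually less than $2\rho$ in modulus. We work in this region. Choose a smooth function $\chi(s)\in[0,1]$ that equals $0$ for $|s|\le\rho^4$, equals $1$ for $|s|\ge2\rho^4$, and satisfies $|\chi'|\le C\rho^{-4}$. Put
$$
\varphi=z-\chi(s)\,y\,H(w,s).
$$
The identity for $H_w$ and~\eqref{H} give
$$
L_{g_1}\varphi=(1-\chi)sQy=O(\rho^7),\qquad L_{g_2}\varphi=-\chi s^6H=O(\rho^{8-2\alpha}).
$$
For $|s|\ge\rho^4$, \eqref{H} gives $|H|\le Cs^{-2}\le C\rho^{-8}$. Also, $2|w|/Q\le s^{-2}$ and $|\partial_s\ln(\tau^2+s^4)|\le4/|s|$ imply
$$
|H_w|\le1+|H|/s^2,\qquad|H_s|\le8|H|/|s|.
$$
Hence $\|\nabla\varphi\|\le C\rho^{-16}$, and $L_{f_i}\varphi=O(\rho^{p+7})$ for $i=3,\dots,6$. Finally, $L_{f_7}\varphi=0$. Since $\beta<p+7$, we conclude that
$$
\Big|\frac{d}{dt}\varphi(x(t))\Big|\le C\rho^\beta\|u(t)\|
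$$
for almost all large $t$. For fixed $\rho$, the difference $\varphi(x(t))-t$ is bounded. Integrating up to the time $T$, dividing by $T$, and letting $T\to\infty$, we obtain $U(\gamma,\rho)\ge c\rho^{-\beta}$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{CCW99} A. Carbery, M. Christ, and J. Wright, Multidimensional van der Corput and sublevel set estimates, Journal of the American Mathematical Society, Vol.~12, pp.~981--1015, 1999.
\bibitem{CLSS97} F.\,H. Clarke, Yu.\,S. Ledyaev, E.\,D. Sontag, and A.\,I. Subbotin, Asymptotic controllability implies feedback stabilization, IEEE Transactions on Automatic Control, Vol.~42, pp.~1394--1407, 1997.
\bibitem{GaZa07} J.-P. Gauthier and V.\,M. Zakalyukin, Entropy estimations for motion planning problems in robotics, Trudy Matematicheskogo Instituta imeni V.A. Steklova, Vol.~256, pp.~70--88, 2007.
\bibitem{GZ19} V. Grushkovskaya and A. Zuyev, Stabilization of non-admissible curves for a class of nonholonomic systems, arXiv:1904.07052, 2019.
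\bibitem{GZ23} V. Grushkovskaya and A. Zuyev, Motion planning and stabilization of nonholonomic systems using gradient flow approximations, arXiv:2301.07205, 2023.
\bibitem{Jean03} F. Jean, Entropy and complexity of a path in sub-Riemannian geometry, ESAIM: Control, Optimisation and Calculus of Variations, Vol.~9, pp.~485--508, 2003.
\bibitem{Liu97} W. Liu, An approximation algorithm for nonholonomic systems, SIAM Journal on Control and Optimization, Vol.~35, pp.~1328--1365, 1997.
\bibitem{MS03} P. Morin and C. Samson, Practical stabilization of driftless systems on Lie groups: the transverse function approach, IEEE Transactions on Automatic Control, Vol.~48, pp.~1496--1508, 2003.
\bibitem{NSW85} A. Nagel, E.\,M. Stein, and S. Wainger, Balls and metrics defined by vector fields I: Basic properties, Acta Mathematica, Vol.~155, pp.~103--147, 1985.
\bibitem{RGM04} C. Romero-Mel\'endez, J.-P. Gauthier, and F. Monroy-P\'erez, On complexity and motion planning for co-rank one sub-Riemannian metrics, ESAIM: Control, Optimisation and Calculus of Variations, Vol.~10, pp.~634--655, 2004.
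\bibitem{ZGE26} A. Zuyev, V. Grushkovskaya, and S. Eisner, Implementation of time-varying controllers for a nonholonomic mobile robot: experimental studies, arXiv:2602.19334, 2026.
\end{thebibliography}
\end{document}
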